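# Transversal LPs with Vertex Costs: A Dichotomy for 3-Connected Minors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Fix a graph $H$. An *$H$-model* in a graph $G=(V,E)$ is a subgraph that has $H$ as a minor, and an *$H$-transversal* is a vertex set that meets every $H$-model. Given costs $c_v\ge 0$, the problem of finding a cheapest $H$-transversal has the relaxation

$$\min\ c^Tx\quad\text{s.t.}\quad x(V(J))\ge 1\ \text{ for all $H$-models } J,\qquad x\ge 0. \tag{$\mathrm P_{\rm HTP}$}$$

Replacing $H$-models by even cycles gives the LP $(\mathrm P_{\rm ECT})$.

On general graphs the integrality gap is $\Omega(\log n)$, both for even cycles and for every planar $H$ that contains a cycle [1, 3]. On a proper minor-closed class, with *unit* costs, the gap is constant for every planar $H$, by a theorem of Fomin, Saurabh, and Thilikos [10]. The manuscript [1] deduces the same for even cycles. It also handles even cycles with general costs in planar graphs (the bound was improved to $47/7$ in [11]), and conjectures a constant gap on every proper minor-closed class. Constant-factor approximations with general costs are known for diamonds [8], for bonds [15], and for every planar $H$ [19]. These hold on all graphs, so their guarantees are not relative to $(\mathrm P_{\rm HTP})$.

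We ask whether the bound of [10] survives the introduction of costs. Call $H$ *tame* if, for every proper minor-closed class, the gap of $(\mathrm P_{\rm HTP})$ is bounded over all graphs in the class and all non-negative costs. Planarity turns out not to suffice, and for 3-connected $H$ we find the exact condition.

**Theorem 1.1.** *A 3-connected graph is tame if and only if it has two vertices whose deletion leaves a path.*

Thus $K_4$, all wheels, the prism, and $K_5-e$ are tame, while the cube and the octahedron are not. The *double fan* $F_r$ consists of a path on $r$ vertices and two further vertices, adjacent to each other and to the whole path. The condition in the theorem says that $H$ is a subgraph of a double fan. The negative half holds more generally.

**Theorem 1.2.** *Suppose that $H$ has a 3-connected minor that is not a subgraph of any double fan. Then, for infinitely many $n$, $(\mathrm P_{\rm HTP})$ has gap $\Omega(\log n/\log\log n)$ on $n$-vertex graphs with vertex costs whose treewidth is bounded in terms of $H$. If $H$ is the cube or the octahedron, these graphs can be chosen planar and of treewidth at most 4.*

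This covers every non-planar $H$ and every $H$ of treewidth at least 4. We also prove the conjecture of [1], with the optimal dependence on the excluded minor.

**Theorem 1.3.** *With general vertex costs, the worst-case gap of $(\mathrm P_{\rm ECT})$ on $K_t$-minor-free graphs is $\Theta(\log t)$.*

Sections 2 and 3 prove Theorems 1.3 and 1.2. Sections 4 and 5 prove the positive half of Theorem 1.1. There we bound the gap only, and make no claim about running time. We do not classify the graphs $H$ of lower connectivity that fall outside Theorem 1.2.

Throughout, *cost* refers to $c$, and the *weight* of a subgraph is the sum of $x$ over its vertices.

## 2 Hitting even cycles with general costs

We use iterative rounding [13], together with the graph compression of [1, 8]. A *diamond* is a subdivision of three parallel edges. We need a theorem of Diestel and Rempel [6]: every $K_t$-minor-free graph of minimum degree at least 3 has girth $O(\log t)$.

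**Lemma 2.1.** *A simple 2-connected $K_t$-minor-free graph with at most one vertex of degree 2 contains a diamond with $O(\log t)$ edges.*

*Proof.* Suppose that every diamond has more than $2L$ edges, where $L$ is large. The graph contains a diamond, so it has $n\ge 2L\ge21$ vertices. The cycles of length at most $L$ are edge-disjoint, so there are at most $\frac13\sum_v\lfloor \deg(v)/2\rfloor$ of them. Deleting one edge from each leaves girth more than $L$ and at least $7n/6-1/2\ge 8n/7$ edges.

Take a minimal non-empty subgraph of the result with at least $8/7$ edges per vertex. It is connected, is not a cycle, has minimum degree at least 2, and has no seven consecutive vertices of degree 2. Suppressing its degree-2 vertices gives a minor of minimum degree at least 3 and girth more than $L/7$. Hence $L=O(\log t)$. □

A *chain* is a sequence of edges and odd cycles, glued end to end at single vertices, in which only the two ends may be incident with other edges of $G$. Each of its cycles consists of two *handles*, which have opposite parities.

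**Lemma 2.2.** *Let $x$ be an extreme point of $(\mathrm P_{\rm ECT})$ with largest coordinate $\mu$. If a chain has a path of a given parity between its ends, then it has such a path whose inner vertices weigh at most $2\mu$.*

*Proof.* Let $\alpha_i\le\beta_i$ be the weights of the interiors of the light and heavy handles of the $i$th cycle. Let $a$ be $\sum_i\alpha_i$ plus the weight of the cut vertices of the chain. Let $b=\min_i(\beta_i-\alpha_i)$, or $b=0$ if there is no cycle. The least inner weights of the available parities are $a$ and $a+b$.

Choose a random set $Y$ as follows. With probability $x_v/a$ it is the cut vertex $v$. With probability $\alpha_i/a$ it consists of one inner vertex from each handle of cycle $i$. Let $W$ consist of one inner vertex from every heavy handle. Within a handle, vertices are chosen in proportion to $x$.

Replace $x$ on the interior of the chain by $a\mathbf 1_Y+b\mathbf 1_W$, omitting a term whose coefficient is zero. Every path through the chain meets $Y$, and every such path that uses a heavy handle meets $W$. So the new vector is feasible. Its expectation is at most $x$, and $x$ is extreme, so it always equals $x$. Therefore $a,b\le\mu$. □

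*Proof of Theorem 1.3.* Let $x$ be an optimal extreme point, and assume that $G$ has an even cycle. Discard all edges that lie on no even cycle. Let $B$ be an end block that has an edge, and let $z$ be its cut vertex, if any.

Regard the edges of $B$ as chains, and merge them as follows.

- If two chains have the same ends and their union contains an even cycle, stop.
- If two chains have the same ends and their union contains no even cycle, then both are paths. Merge them into an odd cycle.
- If no two chains have the same ends, but exactly two chains end at some vertex other than $z$, merge these in series.

We cannot end with a single chain, since $B$ has an even cycle. So we either find an even cycle in two chains, or reach a minor of $G$ to which Lemma 2.1 applies. Every diamond contains an even cycle. In both cases, therefore, some even cycle passes through only $O(\log t)$ chains.

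By Lemma 2.2 this cycle can be rerouted to have weight $O(\mu\log t)$. Thus some $x_v$ is $\Omega(1/\log t)$. Put $v$ in the transversal and apply induction to $G-v$, for which the restriction of $x$ is feasible.

The lower bound follows from the general $\Omega(\log n)$ bound, applied with $n<t$. □

## 3 Minors with unbounded gap

The construction replaces edges recursively, a device familiar from metric embeddings [12]. In each copy of our gadget, a transversal must disconnect one of the sub-gadgets. This requires deleting *every* inexpensive vertex of that sub-gadget, and these deletions accumulate over the levels.

**Lemma 3.1.** *Let $H_0$ be a 3-connected minor of $H$, and let $g\ge3$. Let $\Gamma$ be a graph with an $H$-minor whose vertex set is partitioned into connected sets $S$ and $T$. Suppose that there are $M+1$ edges between $S$ and $T$, and that every $H_0$-model in $\Gamma$ uses at least $g$ of them. Then some graph with $O(|V(\Gamma)|M^M)$ vertices, built from copies of $\Gamma$ by 2-sums and subdivisions, has gap at least $(g-1)/2$ for suitable costs.*

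*Proof.* Fix an edge $e_0$ between $S$ and $T$. We define graphs $N_k$, each with an $S$-terminal and a $T$-terminal. Let $N_0$ be a path of length two, and call its middle vertex *marked*. Obtain $N_{k+1}$ from $\Gamma-e_0$ by replacing each of the other $M$ edges between $S$ and $T$ with a copy of $N_k$, respecting the sides. We call these copies its *children*. The terminals of $N_{k+1}$ are the ends of $e_0$.

Let $G$ be $N_M$ plus an edge between its terminals. The $M^M$ marked vertices have cost 1, and all other vertices have cost $M^M$.

Let $J$ be an $H$-model in $G$. A 3-connected minor of a 2-sum is a minor of one of the summands. Hence, in some copy of $\Gamma$, at least $g-1$ children have their terminals joined by a path of $J$ inside the child. Each of these paths contains a marked vertex. So assigning $1/(g-1)$ to every marked vertex is feasible, and the LP value is at most $M^M/(g-1)$.

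Now let $Z$ be a transversal consisting of marked vertices. Call a copy of $N_k$ *cut* if $Z$ separates its terminals within it. Since $S$ and $T$ are connected, all children of a cut copy are cut. So all marked vertices of a cut copy lie in $Z$.

The terminals of any copy are also joined outside it by a path of unmarked vertices. This path goes up through the sets $S$, along the top edge, and down through the sets $T$. Therefore every copy of $N_k$ with $k\ge1$ has a cut child, since otherwise $\Gamma$ is a minor of $G-Z$.

By induction, at most $(M-1)^k$ marked vertices of a copy of $N_k$ lie outside $Z$. Thus every transversal costs at least $M^M-(M-1)^M\ge M^M/2$. □

*Proof of Theorem 1.2.* It suffices to find, for each $g$, a graph $\Gamma$ as above with $O(g)$ edges and with treewidth bounded in terms of $H$. The lemma then gives gap $\Omega(g)$ on $2^{O(g\log g)}$ vertices.

**$H$ is planar.** Let $H_0$ be the given 3-connected minor. Suppose that deleting two vertices from $H_0$ leaves a forest. By 3-connectivity the forest is a tree, and each leaf is adjacent to both deleted vertices. Three leaves would give a $K_{3,3}$-minor. So the tree is a path, contrary to the choice of $H_0$. Hence $H_0$ is not a minor of any graph that can be made acyclic by deleting two vertices.

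Subdivide every edge of $H$ into a path of length $2g$. Add a vertex $s$ adjacent to one colour class of this bipartite graph, and a vertex $s'$ adjacent to the other. Let $S$ and $T$ be the vertex sets of the two stars. A subgraph with fewer than $g$ edges between $S$ and $T$ becomes acyclic when $s$ and $s'$ are deleted, as required.

For the cube and the octahedron, use a cycle of length $2g\ge8$ in place of the subdivision of $H$. Then $\Gamma$ is planar, has treewidth at most 4, and has both graphs as minors.

**$H$ is not planar.** Let $H_0$ be a minor of $H$ isomorphic to $K_5$ or $K_{3,3}$. Take a $2k\times2k$ grid, and add both diagonals to each square between the two middle rows. For large $k$ this graph has an $H$-minor [14].

In each of these squares, keep one diagonal $ss'$, where $s$ is in the upper half. Subdivide the other diagonal by vertices $z_1,\dots,z_{g+1}$. Join $z_i$ to $s$ for odd $i$, and to $s'$ for even $i$. Let $S$ be the upper half together with all the odd $z_i$, and let $T$ be the rest.

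A subgraph with fewer than $g$ edges between $S$ and $T$ misses some edge $z_iz_{i+1}$ in every square. Drawing $ss'$ through this gap shows that the subgraph is planar. Deleting the grid vertices leaves only paths, so the treewidth does not grow with $g$. □

## 4 Hitting subgraphs of double fans

From now on $H$ is a 3-connected subgraph of $F_r$, and $G$ is $K_t$-minor-free. A *model* is an $H$-model, and a graph is *$H$-free* if it contains no model. Since $H$ is planar, $H$-free graphs have bounded treewidth [18].

We use two standard consequences of 3-connectivity.

- If a model is the union of two subgraphs sharing only $s$ and $s'$, then one of them has an $H$-minor after the edge $ss'$ is added.
- A minimal model is 2-connected. If it is the union of two edge-disjoint subgraphs that each have an edge and share only $s$ and $s'$, then one of them is an $s$–$s'$ path.

### 4.1 Ideas and first reductions

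We look for a set of vertices whose deletion makes part of the fractional solution unnecessary, and we pay for the deletion with that part. Some long cycles resist this argument, and are removed at the end.

Call a subgraph *light* if it is 2-connected and its cycle space is spanned by cycles of weight less than $1/2$.

**Proposition 4.1.** *There is a constant $\kappa=\kappa(H,t)$ such that, for every feasible $x$, there is a set $Z$ with $c(Z)\le\kappa\,c^Tx$ for which $G-Z$ contains no light model.*

To deduce Theorem 1.1 we use a result of Abraham, Gavoille, Gupta, Neiman, and Talwar [2].

**Theorem 4.2.** *For every $t$ there is a $\beta$ with the following property. For every $K_t$-minor-free graph with positive edge lengths and every $\Delta>0$, there is a random partition of the vertices into sets that induce subgraphs of diameter at most $\Delta$, such that each ball of radius $\rho$ is split with probability at most $\beta\rho/\Delta$.*

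*Proof of Theorem 1.1.* Necessity follows from Theorem 1.2. For sufficiency, we may perturb $x$ so that $x>0$. Delete the set $Z$ of Proposition 4.1 and all vertices with $x_v\ge1/16$. Apply Theorem 4.2 to the remaining graph, with lengths $(x_u+x_v)/2$ and $\Delta=1/8$. Then delete each $v$ whose ball of radius $x_v$ is split. The expected total cost is $O(c^Tx)$.

The heavier end of every edge between two parts has been deleted, so each remaining component lies in one part. In a part, the fundamental cycles of a shortest-path tree have weight at most $2\Delta+1/16<1/2$. Its 2-connected blocks are therefore light, and hence $H$-free. □

To prove Proposition 4.1, let $\kappa$ be large; the other constants will not depend on it. Let $(G,c,x)$ be a counterexample with $|V|+|E|$ minimum.

**Lemma 4.3.** *There is no triple consisting of a vertex set $Z_0$, a possibly empty subgraph $Q$ of $G-Z_0$, and a vector $0\le x'\le x$, such that $Z_0\cup E(Q)\neq\emptyset$ and:*

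1. *$c(Z_0)\le\kappa\,c^T(x-x')$;*
2. *$x'$ is feasible for $G-Z_0-E(Q)$;*
3. *$Q$ is $H$-free, at most two of its vertices are incident with other edges of $G-Z_0$, and every cycle of $G-Z_0$ with edges both in and outside $Q$ has weight at least $1/2$.*

*Proof.* By minimality, the proposition gives a set $Z'$ for $G-Z_0-E(Q)$ and $x'$. Then $c(Z_0\cup Z')\le\kappa\,c^Tx$, so $G-Z_0-Z'$ contains a light model $J$. It has an edge in $Q$, as it is also light for $x'$. It has an edge outside $Q$, as $Q$ is $H$-free. So some cycle of $J$ has edges of both kinds.

Let $s$ be one of the two attachments of $Q$. The cycles with edges of both kinds are exactly those with an odd number of $Q$-edges at $s$. Hence one of the cycles of weight less than $1/2$ that span the cycle space of $J$ has edges of both kinds. This contradicts (3). □

In particular, $x_v<1/\kappa$ for every $v$.

The *boundary* $\partial Y$ of a subgraph or edge set $Y$ consists of its vertices that are incident with other edges of $G$. An *atom* is a non-empty $H$-free edge set with at most two boundary vertices. It is *trivial* if it is a path of length one or two joining its boundary vertices.

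**Lemma 4.4.** *If an atom $Q$ is not trivial, then $\partial Q$ consists of two vertices $s,s'$, and $Q+ss'$ has an $H$-minor.*

*Proof.* If $Q$ has no path between two boundary vertices, then $(\emptyset,Q,x)$ contradicts Lemma 4.3. So let $\partial Q=\{s,s'\}$, and suppose that $Q+ss'$ is $H$-free.

If $ss'\in Q$, replace $Q$ by this edge. Otherwise replace $Q$ by a path $sus'$. Let $x_u$ be the least inner weight of an $s$–$s'$ path in $Q$, and let $c_u$ be the least cost of a set of inner vertices separating $s$ from $s'$ in $Q$. By max-flow min-cut, $c^Tx$ does not increase. The new graph is a smaller minor of $G$, and the new vector is feasible.

Take the set that the proposition gives for the new instance, and replace $u$ by the cheapest separator if it was chosen. Suppose a light model in $G$ avoids the resulting set. If it has edges in $Q$, replace them by the new path. This preserves the $H$-minor and lightness, which is a contradiction. □

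Next we locate a model in two subgraphs of bounded boundary and bounded treewidth, that is, in two protrusions [9]. The proof follows the divide-and-conquer method of [10].

**Lemma 4.5.** *There are edge-disjoint $H$-free subgraphs $R_1,R_2$, with boundaries bounded in terms of $H$ and $t$, whose union contains a model.*

*Proof.* Let $X$ be a transversal of minimum cardinality, and write $k(P)=|X\cap V(P)|$. A subgraph $P$ has at most $k(P)$ disjoint models. The treewidth of a $K_t$-minor-free graph is at most a constant, depending on $t$, times the side of its largest grid minor [5]. So there is a constant $\sigma$ such that $P$ has treewidth less than $\sigma\sqrt{k(P)}-1$ whenever $k(P)\ge1$.

Let $k_0$ be a large constant. If $|X|<k_0$, put $P=G$. Otherwise choose $P$ minimal subject to
$$k(P)\ge k_0\qquad\text{and}\qquad |\partial P|\le13\sigma\sqrt{k(P)}.$$
Suppose that $k=k(P)\ge3k_0$. A balanced separation of order at most $\sigma\sqrt k$ splits $P$ into two smaller subgraphs, each with at least $k/3$ vertices of $X$. Their boundaries have total size at most $15\sigma\sqrt k\le26\sigma\sqrt{k/3}$. One of them contradicts the choice of $P$. Hence $k(P)<3k_0$.

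Since $|\partial P|<k(P)$, the set $(X\setminus V(P))\cup\partial P$ misses a connected model. This model meets $X\cap V(P)$, and so lies in $P$.

In either case, $P$ contains a model and has bounded boundary and treewidth. Split $E(P)$ recursively into two parts, down to single edges, keeping all boundaries bounded. Take a minimal part that contains a model, and let $R_1,R_2$ be its two children. □

A *demand* of size $q$ is a family of disjoint vertex sets with $q$ vertices in total, called its *terminals*. A *solution* is a family of disjoint connected subgraphs, one containing each set. A subgraph is *$(q,\gamma)$-cheap* if every demand of size at most $q$ that has a solution in it has one of weight at most $\gamma$.

When a graph is split into edge-disjoint parts, a solution *induces* a demand in each part. Its terminals are the old terminals in that part and all vertices shared with other parts. They are grouped by the components of the solution in that part, and unused shared vertices are singletons. Any solutions of the induced demands combine into a solution of the original one. A minor is specified by a demand, once we fix the edges that join its branch sets.

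**Lemma 4.6.** *For all $b$ and $q$ there is a constant $a$ with the following property. Let $R$ be an $H$-free subgraph of $G$ such that every atom properly contained in $E(R)$ is trivial. Then every subgraph of $R$ with at most $b$ boundary vertices is $(q,a/\kappa)$-cheap.*

*Proof of Proposition 4.1 from Lemma 4.6.* Suppose that $G$ has a non-trivial atom, and let $Q$ be a minimal one. By Lemmas 4.4 and 4.6, $Q$ has a subgraph of weight less than $1/2$ that forms a model with any $s$–$s'$ path outside $Q$. Every such path therefore weighs more than $1/2$. So $(\emptyset,Q,x)$ contradicts Lemma 4.3.

Thus all atoms are trivial, and Lemma 4.6 applies to $R_1$ and $R_2$. It gives a model of weight at most $2a/\kappa<1$, contradicting feasibility. □

### 4.2 Dealing with demands that have no cheap solution

Fix $R$ as in Lemma 4.6. We show that a heavy optimal solution forces a long structure resembling a ladder or a fan. Similar structures, and similar Ramsey arguments, appear in [4, 7, 17].

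A *corridor of order $j$* is a union of edge-disjoint subgraphs $C_1,\dots,C_m$, its *cells*, together with $j$-element *separators* $A_0,\dots,A_m$, such that:

- $A_{i-1}\cup A_i\subseteq V(C_i)$;
- $C_1\cup\dots\cup C_i$ and $C_{i+1}\cup\dots\cup C_m$ meet exactly in $A_i$;
- the boundary of the union lies in its set of *ends* $A_0\cup A_m$;
- the union contains a *crossing*, that is, $j$ disjoint $A_0$–$A_m$ paths.

Vertices other than the ends are *interior*. The paths of a crossing are its *strands*. Each strand meets each separator exactly once, so a lightest crossing is lightest in every cell. A strand is *trivial* if it has no edge. A *link* is a path between two strands that has no inner vertex on any strand. A *bridge* is either a component of the corridor minus the strands, together with its attaching edges, or a non-strand edge with both ends on strands.

Let $\lambda$ be the least weight of a crossing, not counting the first separator. This quantity is additive over cells.

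A *strip* is a corridor of order two. It is a *ladder* if $A_0\cap A_m=\emptyset$, and a *fan* if $A_0\cap A_m$ is a single vertex, its *hub*.

**Lemma 4.7.** *For all $b$ and $m$ there is an $N$ with the following property. Let $Y_0\supseteq\dots\supseteq Y_N$ be edge sets in $R$, and let $T$ be a vertex set with $|\partial Y_k\cup T|\le b$ for all $k$. Then there are subsets $X_0\supseteq\dots\supseteq X_m$ of $Y_0$ such that:*

1. *the sets $X_{i-1}\setminus X_i$ are the edge sets of the cells of a corridor of order at most $b$, with separators $\partial X_i\cup T$;*
2. *for each $i\ge1$ there is a $k$ with $X_{i-1}\supseteq Y_{k-1}\supseteq Y_k\supseteq X_i$;*
3. *for some lightest crossing, the same strands are non-trivial and the same pairs are linked in every cell, and each non-trivial strand is linked to at most one other strand.*

*Proof.* We may assume $m\ge2r+1$. Colour each pair $k<l$ by the minimum of $|\partial X\cup T|$ over $Y_k\supseteq X\supseteq Y_l$. By Ramsey's theorem, pass to a long subsequence on which this is a constant $j$, and renumber. Choose a minimizer $X_i$ between $Y_{2i}$ and $Y_{2i+1}$.

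A set of fewer than $j$ vertices separating the first and last of the sets $\partial X_i\cup T$ would define an intermediate edge set with a smaller value. So Menger's theorem gives a crossing. Fix a lightest one. A second application of Ramsey's theorem, merging cells, gives the first part of (3).

Suppose that a non-trivial strand $P$ is linked to both $P'$ and $P''$. In each of the cells $1,3,\dots,2r+1$, take the part of $P$ together with the interiors of these two links. The resulting $r+1$ connected sets are disjoint, occur in order along $P$, and are adjacent to both $P'$ and $P''$. This gives an $F_r$-minor in $R$, a contradiction. □

A *frame* is a ladder or fan with three cells $L,B,L'$ such that:

- $L$ and $L'$ are connected;
- $A_0\cap A_1=A_2\cap A_3=A_0\cap A_3$;
- the only two-vertex sets meeting all $A_1$–$A_2$ paths in $B$ are $A_1$ and $A_2$.

We call $B$ its *core*. The *depth* of a subgraph is the largest length of a sequence of frames in it, each contained in the core of the preceding one.

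**Lemma 4.8.** *The depth of $R$ is bounded in terms of $r$.*

*Proof.* Otherwise apply Lemma 4.7, with $T=\emptyset$, to every second frame of a long sequence. We obtain a cell $X\setminus X'$ and frames $D,D'$ with cores $B,B'$ such that
$$X\supseteq D\supseteq B\supseteq D'\supseteq B'\supseteq X',$$
where $X'$ contains a further frame. As $X'$ is not an atom, there are at least three strands. Write $L,B,L'$ and $A_0,\dots,A_3$ for the cells and separators of $D$. Every strand crosses $L$ or $L'$, and contains an end of $B'$.

Suppose that $D$ is a ladder. By symmetry, two strands $P_1,P_2$ cross $L$, and a third strand $P_3$ crosses $L'$. Since $L$ is connected, $P_1$ and $P_2$ are linked. So the component $U$ of the cell that contains them contains no other strand. In particular, $U$ is disjoint from $L'$.

Consequently, every $A_1$–$A_2$ path in $B$ meets the set $S$ of ends of $B'$ that lie in $U$. We claim $|S|=2$. It contains a vertex of each of $P_1,P_2$. If $D'$ is a fan, then $B'$ has only three ends, and $P_3$ uses one. If $D'$ is a ladder, then the outer cell of $D'$ crossed by $P_3$ is connected, so it is disjoint from $U$, and it contains two ends of $B'$. This proves the claim. Finally, $S$ contains an interior vertex of $D'$, so it is neither $A_1$ nor $A_2$. This contradicts the definition of a frame.

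Suppose that $D$ is a fan with hub $v$. Then there are exactly three strands: $P_1$ crosses $L-v$, $P_3$ crosses $L'-v$, and $P_2$ contains $v$. Both $P_1$ and $P_3$ are linked to $P_2$. Hence $P_2$ is trivial, and $P_1$ and $P_3$ are not linked. So $v$ is also the hub of $D'$. Now $v$ and the end of $B'$ on $P_1$ meet every $A_1$–$A_2$ path in $B$, and we have the same contradiction. □

The following lemma is proved in Section 5.

**Lemma 4.9.** *There are positive constants $q_0,\Lambda,\gamma_0$, depending only on $H$, with the following property. If $6/\kappa\le\gamma\le\gamma_0$, then every strip in $R$ whose cells are all $(q_0,\gamma)$-cheap has $\lambda<\Lambda\gamma$.*

*Proof of Lemma 4.6.* We use induction on the depth of the subgraph $Y$. Choose $\gamma\ge6/\kappa$, a constant multiple of $1/\kappa$, such that all subgraphs of smaller depth with at most four boundary vertices are $(q_0,\gamma)$-cheap. By Lemma 4.8 there are boundedly many induction steps, so $\gamma\le\gamma_0$ when $\kappa$ is large.

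Fix a lightest solution of a demand in $Y$ with terminal set $T$, where $|T|\le q$. For $X\subseteq E(Y)$, let $\omega(X)$ be the weight of this solution on $V(X)\setminus(\partial X\cup T)$. The function $\omega$ is monotone. Moreover, no solution of the demand induced on $\partial X\cup T$ has smaller weight on that set.

Split $E(Y)$ recursively into two parts, so that all parts satisfy $|\partial X\cup T|\le b'$ for a constant $b'$. Some child of each non-singleton part $X$ has $\omega\ge(\omega(X)-b'/\kappa)/2$. Put $\tau=b'(\Lambda+1)\gamma$, and suppose that $\omega(E(Y))$ exceeds a sufficiently large multiple of $\tau$. Following the heavier children gives a long nested sequence along which $\omega$ drops by at least $\tau$ at each step.

Apply Lemma 4.7 with $m$ large, and label each separator by the strands. The induced demands at some $X_i$ and $X_k$, with $0<i<k<m$, are the same. Extending the solution at $X_k$ along the strands solves the demand at $X_i$. So the strands between these separators weigh at least $\omega(X_i)-\omega(X_k)\ge\tau$. One strand $P$ weighs at least $(\Lambda+1)\gamma$ there.

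If $P$ were linked to no strand, this part of $P$ and its bridges would form a non-trivial atom. So $P$ is linked to exactly one strand $P'$. Take $P$, $P'$, the bridges attached to $P$, and, if $P'$ is non-trivial, the bridges attached to $P'$. By Lemma 4.7(3), these form a strip with connected cells. Its part between separators $i$ and $k$ has $\lambda\ge\Lambda\gamma$, because our crossing is lightest.

Divide this part into as many cells as possible, each having an edge. Each of these cells is the core of a frame, whose outer cells are the remainder of the strip on either side. So each has smaller depth than $Y$, and is $(q_0,\gamma)$-cheap. This contradicts Lemma 4.9. Hence the solution has weight $O(1/\kappa)$. □

## 5 Analysis of strips

It remains to prove Lemma 4.9. We begin with two tools.

**Lemma 5.1.** *For every $q$ there is a $C$ such that a strip whose cells are $(q+4,\gamma)$-cheap is $(q,\lambda+C\gamma)$-cheap.*

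*Proof.* First consider demands whose terminals are ends. Label each separator by the strands of a lightest crossing. Let $\Phi_i$ be the set of demands on the four end labels that are solvable in the first $i$ cells. Extending along the strands shows $\Phi_i\subseteq\Phi_{i+1}$.

We claim that each member of $\Phi_i$ has a solution of weight at most $\lambda(C_1\cup\dots\cup C_i)+|\Phi_i|\gamma$. This is clear for $i=1$. If $\Phi_{i+1}=\Phi_i$, extend the earlier solution along the strands. Otherwise, solve the induced demands in the first $i$ cells and in $C_{i+1}$ separately. The latter adds at most $\gamma$. This proves the claim, and $|\Phi_i|$ is bounded.

For a general demand, choose a cell containing each terminal. Solve the induced demands in these cells, and apply the claim to the at most $q+1$ remaining sub-strips. □

The second tool divides a weight vector into two portions. One preserves the distance between two sets, and the other pays for destroying all pairs of disjoint paths between them. The capping of capacities in the proof comes from the theory of multiroute flows [16].

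Let $A,A'$ be disjoint vertex sets in a vertex-weighted graph, joined by two disjoint paths. Let $\ell_1$ and $\ell_2$ be the least weights of one $A$–$A'$ path and of two disjoint ones. A *thinning set* is a vertex set whose deletion leaves no two disjoint $A$–$A'$ paths.

**Lemma 5.2.** *The weight vector $w$ satisfies*
$$w\ \ge\ \ell_1z_1+\tfrac12(\ell_2-2\ell_1)z_2,$$
*where $z_1$ is a convex combination of incidence vectors of $A$–$A'$ vertex cuts, and $z_2$ is a convex combination of incidence vectors of thinning sets.*

*Proof.* For a vector $y\ge0$, let $\pi_1$ and $\pi_2\le\pi_1$ be the least $y$-values of a cut and of a thinning set. Put $f=\pi_2/2$. By the separation theorem, it suffices to show
$$y^Tw\ \ge\ \ell_1\pi_1+(\ell_2-2\ell_1)f.$$
We may assume $\pi_1>0$. Give each vertex $v$ capacity $\min(y_v,\pi_1-f)$.

Every cut still has capacity at least $\pi_1$. This is clear if it has no capped vertex, or at least two. If it has exactly one, its other vertices form a thinning set and contribute at least $\pi_2$. So there is a flow of value $\pi_1$.

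Dividing this flow by $\pi_1-f$ gives a flow that respects unit vertex capacities and has value $1+f/(\pi_1-f)\le2$. The least weight of such a flow is linear in its value between 1 and 2. Therefore $y^Tw\ge(\pi_1-f)\ell_1+f(\ell_2-\ell_1)$, as required. □

### 5.1 Nine equivalent segments

Label the separators of a strip by the strands of a fixed crossing, so that each sub-strip has two left labels and two right labels. A *pattern* is a graph on at most $|V(H)|+4$ vertices, with some of these four labels assigned to its vertices. A sub-strip *realizes* the pattern if it contains it as a minor, with each assigned end in the corresponding branch set.

The components of the branch sets of an $H$-minor within a sub-strip define a pattern. Any other realization of it can be substituted for that part of the model. An unused end can be kept free by assigning its label to an isolated vertex. By extension along the strands, the set of realized patterns can only grow when the sub-strip grows.

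A realization solves a demand of size at most $q=(|V(H)|+5)^2$. Put $q_0=q+4$, take $C$ from Lemma 5.1, and put $\Theta=C+300$. Let $\Lambda$ be large, and choose $\gamma_0$ with $(\Lambda+1+C)\gamma_0<1/2$.

Suppose that Lemma 4.9 fails. Each cell has $\lambda\le\gamma$, so some sub-strip has $\Lambda\gamma\le\lambda\le(\Lambda+1)\gamma$. Divide it into nine consecutive parts, each with at least a ninth of its $\lambda$, less $\gamma$. If some part realizes fewer patterns than the whole, pass to that part and repeat. This happens boundedly often.

For large $\Lambda$ we obtain consecutive *segments* $D_1,\dots,D_9$, with separators $A_0,\dots,A_9$, such that $\lambda(D_i)\ge\Theta\gamma$ and all unions of consecutive segments realize the same patterns. Patterns record whether a strand is trivial. So the segments are all ladders, or all fans with a common hub.

A *buffer* is a pair of consecutive segments immediately to the left or right of a given sub-strip, the *zone*. It is *thick* for a model $J$ if $J$, together with the hub if there is one, contains a crossing of it. Otherwise it is *thin*.

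Let $D_i$ be the segment of a thick buffer that is farther from the zone. Outside its outer separator, the buffer contains vertices of $J$ of weight at least $\lambda(D_i)+(\Theta-1)\gamma$. By Lemma 5.1, every pattern of the strip has a realization in $D_i$ of weight at most $\lambda(D_i)+C\gamma$. So if we replace a part of $J$ that includes its edges in the buffer by a realization in $D_i$, we save at least $20\gamma$. This holds even if the weight of $J$ in the interior of the zone is not counted. We call this replacement *retracting*.

**Lemma 5.3.** *Let the zone be $D_k\cup\dots\cup D_l$, where $3\le k\le l\le7$. Let $x'$ be zero on its interior and equal to $x$ elsewhere. If a subgraph $G'$ of $G$ has no path across the zone that avoids the hub, then $x'$ is feasible for $G'$.*

*Proof.* Let $J$ be a minimal model in $G'$. Its edges in the zone divide into a left part and a right part, which share no vertex except possibly the hub. Suppose that the left part is non-empty.

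If the left buffer were thin, Menger's theorem would give at most one vertex separating this part from everything outside the strip. In a fan, that vertex is the hub. Since $J$ is 2-connected, it would lie in the strip, which is $H$-free. So the buffer is thick.

The left part and the edges of $J$ in the buffer meet the rest of $J$ only in the outer separator of the buffer. They define a pattern with only left labels, and we retract it. Do the same on the right if necessary. We obtain a model in $G$ of $x$-weight at most $x'(V(J))$. □

### 5.2 Deleting vertices from the strip

In each of three cases we contradict Lemma 4.3.

**Case 1: for some $i\in\{3,\dots,7\}$, every path across $D_i$ that avoids the hub weighs at least $\gamma$.** This always holds for fans. Every such path has weight at least $\gamma-4/\kappa\ge1/\kappa$ on the interior of $D_i$. Let $x'$ be obtained by setting $x$ to zero on that interior. By max-flow min-cut, a set $Z_0$ of interior vertices meets all these paths and costs at most $\kappa\,c^T(x-x')$. By Lemma 5.3, the triple $(Z_0,\emptyset,x')$ contradicts Lemma 4.3.

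We may now assume that the segments are ladders, and that each of $D_3,\dots,D_7$ is crossed by a path of weight less than $\gamma$. We make three observations.

*Distances.* Every segment has a link, since otherwise its heavier strand lies in a non-trivial atom. Before the first cell with a link, each strand has at most three vertices, for the same reason. That cell is cheap, so the two left ends of the segment are joined within it by a path of weight at most $2\gamma$. The same holds on the right. Hence:

$$\text{For } 2\le i<k\le7,\text{ any } a\in A_i,\ a'\in A_k\text{ are joined in } D_{i+1}\cup\dots\cup D_k\text{ by a path of weight}\le20\gamma. \tag{1}$$

Also, a path across several segments traverses them in order, since changing sides three times at a separator would require three of its vertices.

*Switching labels.* Suppose that a realized pattern uses exactly one right label. Then it is also realized with the other right label in its place. Indeed, realize it in $D_1$, follow the strand of that label through $D_2$, and change strands by a link in $D_3$. The same holds for left labels.

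*Paying for a thinning set.* Let $i\in\{4,5,6\}$, and let $\ell\le20\gamma$ be the least weight of a path across $D_{i-1}\cup D_i\cup D_{i+1}$. We claim that there is a non-empty set $Z_i$ in the interior of $D_i$ that meets every crossing of $D_i$, and a vector $0\le x^i\le x$ that differs from $x$ only on this interior, such that

$$c(Z_i)\le\kappa\,c^T(x-x^i),\quad\text{and every path across } D_{i-1}\cup D_i\cup D_{i+1}\text{ has $x^i$-weight at least }\ell. \tag{2}$$

To see this, attach a pendant vertex to each of the four ends of $D_i$. For $a\in A_{i-1}$, give it the least weight of an $A_{i-2}$–$a$ path in $D_{i-1}$, minus $x_a$. Treat $A_i$ symmetrically. Apply Lemma 5.2 between the left and right pendant vertices. Here $\ell_1=\ell$ and $\ell_2\ge\Theta\gamma$.

By (1), the ends and the pendant vertices weigh at most $80\gamma$ in total. So in $\frac12(\ell_2-2\ell_1)z_2$, the thinning sets that avoid these vertices have coefficients summing to at least
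$$\tfrac12(\Theta-40)\gamma-80\gamma\ \ge\ 1/\kappa.$$
Let $Z_i$ be the cheapest of these sets, and let $x^i=\ell_1z_1$ on the interior of $D_i$. Then (2) holds.

Now put $D^*=D_2\cup\dots\cup D_8$. The zone will be $D_4\cup D_5\cup D_6$.

**Case 2: $D^*+aa'$ has an $H$-minor for some $a\in A_1$ and $a'\in A_8$.** By switching labels, this holds for all such $a$ and $a'$. By Lemma 5.1, the part of the model in $D^*$ can be chosen with weight at most $\lambda(D^*)+C\gamma<1/2$. So every $A_1$–$A_8$ path outside $D^*$ weighs more than $1/2$.

Let $Z_0=Z_4\cup Z_6$. By Menger's theorem, each of $D_4-Z_4$ and $D_6-Z_6$ divides into a left and a right part with at most one common vertex. Let $Q$ consist of the right part of $D_4-Z_4$, all of $D_5$, and the left part of $D_6-Z_6$.

Then $Q$ is $H$-free and has at most two attachments in $G-Z_0$. A cycle of $G-Z_0$ with edges in and outside $Q$ contains an $A_1$–$A_8$ path outside $D^*$, so it weighs more than $1/2$.

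Let $x'$ be zero on the interior of the zone and equal to $x$ elsewhere. By (2) and Lemma 5.3, the triple $(Z_0,Q,x')$ contradicts Lemma 4.3.

**Case 3: $D^*+aa'$ is $H$-free for all $a\in A_1$ and $a'\in A_8$.** We show that $x'=x^5$ is feasible for $G-Z_5$. Then $(Z_5,\emptyset,x')$ contradicts Lemma 4.3. Let $J$ be a minimal model in $G-Z_5$. By Lemma 5.3, we may assume that $J$ has a path across the zone. It suffices to find a model in $G$ whose $x$-weight is at most $x'(V(J))$.

Since $J$ contains no crossing of $D_5$, the graph $J\cap D^*$ divides into a left side and a right side that share just one vertex $h\in V(D_5)$. By 2-connectivity, the left side joins $h$ to $A_1$, and the right side joins $h$ to $A_8$.

Suppose that the left buffer is thin. Then a single vertex $v$ meets all paths of $J$ across it. By minimality of $J$, either the part of $J$ between $v$ and $h$ is a $v$–$h$ path, or the rest of $J$ is. In the second case, $J$ lies in $D^*$ except for one $A_1$–$A_8$ path, which this case excludes. So the part between $v$ and $h$ is a path. The same holds on the right.

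*Some buffer is thick.* Separate the two sides at $h$, and treat them as follows. We describe the left side; the right is symmetric.

- If the buffer is thin, keep only the part of the $v$–$h$ path that lies in the buffer. Its vertices in $A_3$ form the *port* of this side.
- If the buffer is thick, extend $h$ to $A_8$ through the right side. This shows that the left side defines a realized pattern with one right label, which represents $h$. Retract it into $D_2$. By switching labels, either vertex of $A_2$ can play the role of $h$. The *port* is $A_2$.

By (1), the two ports are joined, in the segments between them, by a path of weight at most $20\gamma$. We may take it to meet each port only once. Choose the retractions to match its ends, and reconnect the two sides by this path. The result is a model. Retracting saves at least $20\gamma$, and the retained part of $J$ avoids the interior of the zone. So its $x$-weight is at most $x'(V(J))$.

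*Both buffers are thin.* Then all vertices of $J$ in the zone lie on one path $\Pi$, which runs from one buffer to the other and whose inner vertices have degree two in $J$. We may reroute $\Pi$ freely within the zone. Let $P^*$ be a lightest path across the zone, of weight $\ell\le20\gamma$.

Suppose that the parts of $\Pi$ and $P^*$ in $D_4$ are disjoint. They form a crossing, so that part of $\Pi$ weighs at least $(\Theta-20)\gamma$, under both $x$ and $x'$. By (1), we can replace the part of $\Pi$ in the zone by a path of smaller $x$-weight than this. The same applies to $D_6$.

Otherwise their parts in $D_4$ share a vertex $p$, and their parts in $D_6$ share a vertex $p'$. Replacing $P^*[p,p']$ by $\Pi[p,p']$ in $P^*$ gives a walk across the zone, which has $x'$-weight at least $\ell$ by (2). Since $x'\le x$, it follows that
$$x'(\Pi[p,p'])\ \ge\ x(P^*[p,p']).$$
Replace $\Pi[p,p']$ by $P^*[p,p']$ in $J$. The rest of $J$ avoids the interior of $D_5$, so the new model has $x$-weight at most $x'(V(J))$.

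This completes Case 3 and proves Lemma 4.9, and with it Theorem 1.1. □
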